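# Optimal Bounds for Collaborative PAC Learning via Multiplicative Weights and Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative PAC learning, $k$ players hold different distributions labeled by one target from a class of VC dimension $d$. The goal is to find, with probability $1-\delta$, a classifier with error at most $\epsilon$ for every player. We show that the worst-case sample complexity is
$$\Theta\left(\frac{(d+k)\ln(2\min\{d,k\})+k\ln\delta^{-1}}{\epsilon}\right)$$
for all $d,k\ge1$ and $\epsilon,\delta\in(0,0.01]$. The upper bound improves the $O((d+k)\ln(k/\delta)/\epsilon)$ bound of Chen, Zhang and Zhou. The lower bound shows that an $\Omega(\ln k)$ overhead remains however large $d$ is, which answers a question of Awasthi, Haghtalab and Zhao. It holds even if each player may receive a different classifier.

## 1 Introduction

The collaborative PAC model of Blum et al. [2] consists of an instance space $\mathcal X$, a class $\mathcal F$ of binary functions of VC dimension at most $d$, an unknown target $f^*\in\mathcal F$, and $k$ players with unknown distributions $D_1,\dots,D_k$ on $\mathcal X$. At each step the algorithm adaptively chooses a player $i$ and receives a fresh sample $(x,f^*(x))$ with $x\sim D_i$. Write $\mathrm{err}_D(g)=\Pr_{x\sim D}[g(x)\ne f^*(x)]$.

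An *$(\epsilon,\delta)$-learning algorithm* returns a function $g$, not necessarily in $\mathcal F$, such that $\max_i\mathrm{err}_{D_i}(g)\le\epsilon$ with probability at least $1-\delta$. In the easier *personalized* version, it may return a separate function for each player.

For example, a speech recognizer may have to work for each of $k$ dialects. Recordings of one dialect can help with the others, but the designer does not know in advance which dialects are most useful to record. The cost of serving all of them is measured by the *overhead*: the sample complexity for $k$ players divided by that for one player. This paper determines the overhead up to a constant factor.

**Our Results.** Throughout, $s=\min\{d,k\}$. We use the following theorem of Hanneke [9]. There are an absolute constant $c_0$ and a learner $\mathcal L$ for $\mathcal F$ such that, for every $D$, $f^*\in\mathcal F$ and $\alpha,\beta\in(0,1)$, given
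$$\mathbb S_{\alpha,\beta}=\lceil c_0(d+\ln\beta^{-1})/\alpha\rceil$$
samples from $D$, the output of $\mathcal L$ has error at most $\alpha$ with probability at least $1-\beta$.

Running $\mathcal L$ on the uniform mixture with accuracy $\epsilon/k$ solves the problem with $O(k(d+\ln\delta^{-1})/\epsilon)$ samples. Chen, Zhang and Zhou [3] obtained $O((d+k)\ln(k/\delta)/\epsilon)$, and Nguyen and Zakynthinou [10] independently obtained essentially the same bound. We give an algorithm with sample complexity
$$O\left(\frac{(d+k)\ln(2s)+k\ln\delta^{-1}}{\epsilon}\right)\tag{1}$$
(Theorem 5). This replaces $\ln k$ by $\ln(2s)$ and removes the term $d\ln\delta^{-1}$. For instance, when $k=2^d$ and $\delta$ is constant, the earlier bounds give $O(k\ln k/\epsilon)$, while (1) is $O(k\ln\ln k/\epsilon)$. We first analyze a basic version (Theorem 4), and then reduce the cost of its tests.

We also prove that (1) is optimal in all four parameters, even for personalized learning (Theorem 8). Blum et al. [2] proved this for $d=\Theta(k)$. The main new part is an $\Omega(d\ln k/\epsilon)$ bound when $d$ is much larger than $k$.

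A lower bound of $\Omega(\max\{d\ln k,k\ln d\}/\epsilon)$ is stated in [3], but the instances used there do not establish it:

- For $d>k$, their players have disjoint supports of $d/k$ points each, apart from a dummy point. Learning each player separately takes only $O((d+k\ln(k/\delta))/\epsilon)$ samples.
- For $d\le k$, their players are $k/d$ copies of $d$ distributions, each with at most one non-dummy point. All these points are revealed by $O(d\ln(d/\delta)/\epsilon)$ samples from the uniform mixture.

Awasthi, Haghtalab and Zhao [1, Problem 2] later asked whether $\Omega(d\ln k)$ samples are necessary, even in the agnostic setting. Theorem 8 answers yes, and it implies the bound stated in [3]. The randomized predictors allowed in [1] are also covered, since rounding such a predictor at most doubles its error.

**Related Work.** Our algorithm follows the weight-doubling scheme of [3, 10], which derives from boosting [5]. The use of tests that are allowed to fail occasionally also comes from [3, 10]. That a larger sample leaves few violated constraints is the principle behind Clarkson's algorithm [4].

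Haghtalab, Montasser and Qiao [7] use a more accurate base learner to save rounds of adaptivity. Their lower bound for algorithms with few rounds uses parity functions and hidden difficulty levels, as ours does. Their players occupy independent subspaces whose dimensions sum to at most $d$. We need $\Theta(\ln k)$ levels, each of dimension $\Omega(d)$, and obtain them using Shamir's secret sharing [12]. Algebraic dependencies that keep the VC dimension small also appear in the private learning lower bound of Stemmer and Tsfadia [13].

The agnostic problem has sample complexity $\widetilde\Theta((d+k)/\epsilon^2)$ [6, 11, 14], where the tilde hides logarithmic factors. The agnostic counterpart of our $k\ln(s/\delta)$ lower bound is due to Haghtalab, Jordan and Zhao [6]; see [1, Table 1]. Hanashiro, Shetty and Jaillet [8] study bounded label noise.

## 2 The Basic Algorithm

Testing all players already costs about $k/\epsilon$ samples per round, so we can afford to give the learner that many samples too. When $k>d$, this lowers its error on the weighted mixture to about $\epsilon d/k$. The poorly served players then have small total weight, and a player whose weight has doubled $O(\ln(2s))$ times can no longer be among them.

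Algorithm 1 implements this idea. Its parameter $\eta\in(0,1/2]$ is the failure probability of a single test.

> **Algorithm 1: ShortMW$(\eta)$**
>
> 1. Set $u=\lceil\log_2(2s)\rceil$, $T=32u$, $\alpha=\frac{\epsilon s}{1600k}$ and $\beta=\frac{\delta}{3T}$. Set $w_i^{(0)}=1$ for all $i$.
> 2. For $t=0,\dots,T-1$:
>    - Set $W^{(t)}=\sum_iw_i^{(t)}$ and $D^{(t)}=\sum_i (w_i^{(t)}/W^{(t)})D_i$.
>    - Run $\mathcal L$ on $\mathbb S_{\alpha,\beta}$ fresh samples from $D^{(t)}$ to obtain $g^{(t)}$.
>    - Run Test$(g^{(t)},\eta)$. Set $w_i^{(t+1)}=2w_i^{(t)}$ if $i$ is flagged, and $w_i^{(t+1)}=w_i^{(t)}$ otherwise.
> 3. Return the majority vote $g$ of $g^{(0)},\dots,g^{(T-1)}$, with ties broken arbitrarily.

> **Algorithm 2: Test$(h,\eta)$**
>
> Draw $n=\lceil48\epsilon^{-1}\ln\eta^{-1}\rceil$ fresh samples from each player. Flag a player if $h$ mislabels more than $n\epsilon/8$ of that player's samples.

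In round $t$, call player $i$ *good* if $\mathrm{err}_{D_i}(g^{(t)})\le\epsilon/16$, and *bad* if $\mathrm{err}_{D_i}(g^{(t)})>\epsilon/4$. A player may be neither. A bad player who is not flagged is *missed*. The round is *noisy* if the flagged good players have total weight more than $W^{(t)}/100$.

The next two lemmas are standard and are proved in Appendix B.

**Lemma 1.** *Conditioned on everything before a test, each good player is flagged with probability at most $\eta$, and each bad player is missed with probability at most $\eta$.*

**Lemma 2.** *If player $i$ is bad in at most $T/4$ rounds, then $\mathrm{err}_{D_i}(g)\le\epsilon$.*

Let $\mathcal E$ be the event that $\mathrm{err}_{D^{(t)}}(g^{(t)})\le\alpha$ for all $t$. A union bound gives $\Pr[\mathcal E]\ge1-\delta/3$.

**Lemma 3.** *Suppose that $\mathcal E$ holds and fewer than $u$ rounds are noisy. Then:*

1. *In every round, the bad players have total weight less than $8^u$.*
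2. *Every player $i$ who is missed in fewer than $u$ rounds satisfies $\mathrm{err}_{D_i}(g)\le\epsilon$.*

*Proof.* By $\mathcal E$ and Markov's inequality,
$$\sum_{i\text{ not good in round }t}w_i^{(t)}\le\frac{16\alpha}{\epsilon}W^{(t)}=\frac{s}{100k}W^{(t)}\le\frac{W^{(t)}}{100}.\tag{2}$$
The total weight therefore grows by a factor of at most $1.02$ in a round that is not noisy. In a noisy round it at most doubles. Since $1.02^{32}<2$, for every $t\le T$ we have
$$W^{(t)}\le k\cdot 2^u\cdot1.02^{32u}\le k\,4^u.$$
Substituting this into (2), the bad players have total weight at most $s4^u/100<8^u$. This proves the first part.

A player who has been flagged $3u$ times has weight at least $8^u$, and so is never bad again. Hence each player is both bad and flagged in at most $3u$ rounds. A player missed fewer than $u$ times is thus bad in fewer than $4u\le T/4$ rounds, and Lemma 2 applies. ∎

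We now count samples. The calls to $\mathcal L$ use $O\big(\frac{uk}{s\epsilon}(d+\ln(96u/\delta))\big)$ samples in total, and the tests use $Tkn$. We have $kd/s=\max\{d,k\}$, $u\le s$ and $\ln(96u)=O(u)$. Every run therefore uses
$$O\left(\frac{(d+k)u+k\ln\delta^{-1}+ku\ln\eta^{-1}}{\epsilon}\right)\tag{3}$$
samples.

**Theorem 4.** *For $\epsilon,\delta\in(0,1)$, Algorithm 1 with $\eta=\delta/(2kT)$ satisfies the following.*

1. *It is an $(\epsilon,\delta)$-learning algorithm.*
2. *It uses $O\big(\frac{\ln(2s)}{\epsilon}(d+k\ln(2k/\delta))\big)$ samples.*

*Proof.* By Lemma 1 and a union bound, with probability at least $1-\delta/2$ no good player is ever flagged and no bad player is ever missed. If $\mathcal E$ also holds, Lemma 3 applies to every player. The sample bound follows from (3) and $T\le32k$. ∎

## 3 Reaching Optimality via Cheaper Tests

To obtain (1), the parameter $\eta$ must not shrink with $k$ once $k>d$. We can then no longer take a union bound over all players. However, only a bad player can be missed, and Lemma 3 allows fewer than $8^u$ bad players per round. The set of bad players is random, but it is determined before the test samples of the round are drawn. We take the union bound over this set.

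**Theorem 5.** *For all $d,k\ge1$ and $\epsilon,\delta\in(0,1)$, Algorithm 1 with $\eta=10^{-4}(\delta/3)^{1/u}$ satisfies the following.*

1. *It is an $(\epsilon,\delta)$-learning algorithm.*
2. *On every run it uses $O\left(\dfrac{(d+k)\ln(2s)+k\ln\delta^{-1}}{\epsilon}\right)$ samples.*

We control the two kinds of test error separately, using $\binom Tu\le(32e)^u$. Let $\mathcal J_1$ be the event that fewer than $u$ rounds are noisy.

**Lemma 6.** $\Pr[\mathcal J_1]\ge1-\delta/3$.

*Proof.* Conditioned on everything before the test of round $t$, the expected weight of the flagged good players is at most $\eta W^{(t)}$. By Markov's inequality, the round is noisy with conditional probability at most $100\eta$. Any fixed $u$ rounds are therefore all noisy with probability at most $(100\eta)^u$. Summing over the choices of rounds gives at most $(3200e\eta)^u\le\delta/3$. ∎

Call a round *sparse* if it has at most $8^u$ bad players. Let $\mathcal J_2$ be the event that every player is missed in fewer than $u$ sparse rounds.

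**Lemma 7.** $\Pr[\mathcal J_2]\ge1-\delta/3$.

*Proof.* Fix rounds $t_1<\dots<t_u$. If round $t_1$ is sparse, let $R_a$ be the number of players missed in all of $t_1,\dots,t_a$. Otherwise let $R_a=0$.

The bad players of a round are determined before its test. Lemma 1 thus gives $\mathbb E[R_1]\le8^u\eta$ and $\mathbb E[R_{a+1}]\le\eta\,\mathbb E[R_a]$. Hence $\Pr[R_u\ge1]\le(8\eta)^u$.

If $\mathcal J_2$ fails, then $R_u\ge1$ for some choice of rounds. This has probability at most $(256e\eta)^u\le\delta/3$. ∎

*Proof of Theorem 5.* The event $\mathcal E\cap\mathcal J_1\cap\mathcal J_2$ has probability at least $1-\delta$. Suppose it holds. All weights are at least $1$, so the first part of Lemma 3 shows that every round is sparse. By $\mathcal J_2$, each player is then missed fewer than $u$ times. The second part of Lemma 3 gives $\mathrm{err}_{D_i}(g)\le\epsilon$ for all $i$.

The sample bound follows from (3), since $u\ln\eta^{-1}=u\ln10^4+\ln(3/\delta)$. ∎

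## 4 Lower Bound

The following theorem matches Theorem 5 without any restriction relating $d$ and $k$.

**Theorem 8.** *For all $d,k\ge1$ and $\epsilon,\delta\in(0,0.01]$, there are a class of VC dimension at most $d$ and a distribution over inputs $(f^*,D_1,\dots,D_k)$ on which every $(\epsilon,\delta)$-learning algorithm, even a personalized one, uses*
$$\Omega\left(\frac{(d+k)\ln(2s)+k\ln\delta^{-1}}{\epsilon}\right)$$
*samples in expectation. The expectation is over the input, the samples and the algorithm's coins.*

We outline the construction for the $d\ln k$ term here. The full proof is in Appendix C.

The players are placed on about $\log_2k$ hidden levels, with half of those who reach each level continuing to the next. Each level labels its points by a parity with its own key of $\Theta(d)$ bits. If these keys could be varied freely, the VC dimension would be $\Theta(d\ln k)$. To prevent this, every point carries one secret share of the key of each earlier level. The sharing threshold is $\Theta(d)$, and it has two effects:

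1. More than a threshold number of points from deep levels determine all earlier keys. On a large set of points, essentially only one key remains free, so the VC dimension is $O(d)$.
2. Up to the threshold, samples from levels $\ell$ and deeper do not reveal which of these levels they came from. About half of them are therefore spent on level $\ell$ itself.

The deepest key can be learned only from the deepest player. The second effect forces the algorithm to spend $\Omega(d/\epsilon)$ samples on every level before it has enough samples from that player.

## 5 Conclusion

We have determined the worst-case sample complexity of realizable collaborative PAC learning up to a constant factor, and shown that personalization does not change it. For constant $\delta$, the optimal overhead is $\Theta((1+k/d)\ln(2\min\{d,k\}))$. We have not optimized the constants or evaluated the algorithm experimentally. We leave two questions open.

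1. Does agnostic learning require $\Omega(d\ln k/\epsilon^2)$ samples? Theorem 8 gives only $\Omega(d\ln k/\epsilon)$.
2. Is the $d\ln k$ term necessary for familiar classes, such as halfspaces?

## A Concentration and Counting Bounds

**Proposition 9 (Chernoff).** *Let $X$ be a binomial random variable with mean $\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge2\mu_0]\le e^{-\mu_0/3}$ for every $\mu_0\ge\mu$.*

**Proposition 10.** *For integers $1\le a\le n$, we have $\sum_{i\le a}\binom ni\le(en/a)^a$.*

## B Proofs Omitted from Section 2

*Proof of Lemma 1.* The number of mistakes on a player's test samples is binomial. For a good player its mean is at most $n\epsilon/16$, so by Proposition 9 the player is flagged with probability at most $e^{-n\epsilon/48}\le\eta$. For a bad player its mean exceeds $n\epsilon/4$, so the player is missed with probability at most $e^{-n\epsilon/32}\le\eta$. ∎

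*Proof of Lemma 2.* If $g(x)\ne f^*(x)$, then at least $T/2$ of the classifiers err at $x$. At least $T/4$ of these come from rounds in which $i$ is not bad. For $x\sim D_i$, the expected number of errors from such rounds is at most $T\epsilon/4$. Markov's inequality gives $\mathrm{err}_{D_i}(g)\le\epsilon$. ∎

## C Proof of Theorem 8

We use two hard input distributions. Section C.1 gives $\Omega(d\ln(2k)/\epsilon)$ when $d\ge\max\{k,128\}$. Section C.2 gives $\Omega(k\ln(2s/\delta)/\epsilon)$ for all $d$ and $k$.

These bounds imply the theorem. If $d\ge\max\{k,128\}$, then $s=k$ and we take the distribution with the larger bound. Otherwise $d\le128k$, and the second bound suffices.

### C.1 The term $d\ln(2k)$

Assume $d\ge\max\{k,128\}$, and set
$$m=\lfloor d/128\rfloor,\qquad r=20m,\qquad L=\lfloor\log_2k\rfloor.$$
Since $k\le d<256m$, we have $L+1\le9+\log_2m\le9m$.

**Instance space.** The space $\mathcal X$ consists of a dummy point $\perp$ and all bit strings of length $r2^L$. For $0\le j\le L$, identify the strings of length $r2^{L-j}$ with a finite field $\mathbb F_j$, so that the all-zero string is $0$.

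For a string $x\in\mathcal X$, let $x^{[j]}\in\mathbb F_j$ be its prefix of length $r2^{L-j}$. For $1\le j\le L$, define $y_j(x)\in\mathbb F_j$ by
$$x^{[j-1]}=(x^{[j]},y_j(x)).$$
Finally, let $z(x)=x^{[L]}\in\{0,1\}^r$. Thus $x=(z(x),y_L(x),\dots,y_1(x))$.

A *node of depth $j$*, for $0\le j\le L$, is a sequence $v=(P_1,\dots,P_j)$ in which $P_a$ is a polynomial over $\mathbb F_a$ of degree at most $m$. Its *cell* is the set of strings
$$C_v=\{x: y_a(x)=P_a(x^{[a]})\text{ for }a=1,\dots,j\}.$$
Extending a node shrinks its cell. The map $x\mapsto x^{[j]}$ is a bijection from $C_v$ to $\mathbb F_j$, since the equations determine $y_j,\dots,y_1$ in turn.

Call two nodes *incomparable* if neither is a prefix of the other. Incomparable nodes $v,v'$ satisfy
$$|C_v\cap C_{v'}|\le m.\tag{4}$$
To see this, let $a$ be the first index at which they differ. A common point $x$ is determined by $x^{[a]}$, which must be a root of the nonzero polynomial $P_a-P_a'$.

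**Hypothesis class.** A hypothesis is indexed by $\theta=(P_1,\dots,P_L,\kappa_L)$, where $(P_1,\dots,P_L)$ is a node and $\kappa_L\in\{0,1\}^r$. Write $v_j=(P_1,\dots,P_j)$. For $0\le j<L$, let the *key* $\kappa_j$ be the first $r$ bits of $P_{j+1}(0)$. Define $f_\theta(\perp)=0$ and
$$f_\theta(x)=\langle\kappa_j,z(x)\rangle,\qquad\text{where $j$ is the largest index with }x\in C_{v_j}.$$
Inner products are taken modulo $2$. Let $\mathcal F$ be the class of all $f_\theta$.

**Lemma 11.** *The VC dimension of $\mathcal F$ is less than $128m$, and hence at most $d$.*

*Proof.* No shattered set contains $\perp$. Let $S$ be a set of $128m$ strings. Call a node $v$ *heavy* if $|C_v\cap S|\ge16m$. The node of depth $0$ is heavy.

We count heavy nodes as in the Johnson bound for codes. By (4), the cells of sixteen pairwise incomparable heavy nodes would cover at least
$$16\cdot16m-\binom{16}2m=136m$$
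points of $S$, which is impossible. So there are at most $15$ maximal heavy nodes. Every heavy node is a prefix of a maximal one, so there are at most $15(L+1)\le135m\le2^{8m}$ heavy nodes.

Given $\theta$, let $v_j$ be the deepest heavy node among $v_0,\dots,v_L$, and let
$$E=\{x\in S\cap C_{v_j}: f_\theta(x)\ne\langle\kappa_j,z(x)\rangle\}.$$
If $j=L$, then $E$ is empty. Otherwise $E\subseteq S\cap C_{v_{j+1}}$. In both cases $|E|<16m$.

The triple $(v_j,\kappa_j,E)$ determines $f_\theta$ on $S$. Inside $C_{v_j}$, this follows from the definition of $E$. Outside $C_{v_j}$, the labels depend only on $v_0,\dots,v_j$ and $\kappa_0,\dots,\kappa_{j-1}$, all of which are determined by $v_j$.

By Proposition 10, there are at most $(8e)^{16m}\le2^{80m}$ choices of $E$. The number of labelings of $S$ is therefore at most $2^{8m}\cdot2^{20m}\cdot2^{80m}<2^{128m}$, so $S$ is not shattered. ∎

**Input distribution.**

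- *Target.* Choose $\theta$ uniformly and set $f^*=f_\theta$.
- *Levels.* Let $A_0=\{1,\dots,2^L\}$. For $j<L$, let $A_{j+1}$ be a uniformly random half of $A_j$, independently of $\theta$. The *level* of $i\in A_0$ is the largest $j$ with $i\in A_j$. Exactly one player has level $L$.
- *Distributions.* A player of level $j$ puts mass $1-8\epsilon$ on $\perp$ and spreads mass $8\epsilon$ uniformly over $C_{v_j}$. Players outside $A_0$ put all their mass on $\perp$.

Call a sample *informative* if its point is not $\perp$. Let $B=m(L+1)/(32\epsilon)$. Suppose, for a contradiction, that a personalized $(\epsilon,\delta)$-learning algorithm uses at most $B/10$ samples in expectation on this input distribution. We modify the experiment in two ways.

First, we stop the algorithm, with an arbitrary output, if it is about to exceed $B$ samples. By Markov's inequality, this lowers its success probability by at most $0.1$.

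Second, whenever a player of level $j$ supplies a string $x$, we report the label $\langle\kappa_j,z(x)\rangle$. This can differ from $f_\theta(x)$ only if $j<L$ and $x\in C_{v_{j+1}}$. Since $|C_{v_{j+1}}|/|C_{v_j}|=1/|\mathbb F_{j+1}|\le2^{-r}$, the run changes with probability at most
$$8\epsilon B\,2^{-r}\le\tfrac94m^2\,2^{-20m}<0.01.$$

From now on we work in the modified experiment, with success still measured against $f_\theta$. The algorithm succeeds with probability at least $0.88$. Let $N_\ell$ be the number of informative samples it receives from players in $A_\ell$. Each query is informative with conditional probability at most $8\epsilon$, so
$$\mathbb E[N_0]\le8\epsilon B=m(L+1)/4.\tag{5}$$

**Claim 12.** $\Pr[N_L\ge m]\ge0.87$.

*Proof.* Fix the levels, the polynomials, the algorithm's coins and each player's stream of unlabeled points. The key $\kappa_L$ remains uniform. It affects the run only through the labels of informative samples from the level-$L$ player. As $\kappa_L$ varies, the runs with $N_L<m$ therefore produce at most $2^m$ different outputs.

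For a uniform $x\in C_{v_L}$, the vector $z(x)$ is uniform. Two distinct values of $\kappa_L$ thus give targets that disagree on mass $4\epsilon$ under this player's distribution. Each output can therefore succeed for at most one value of $\kappa_L$. The probability of succeeding with $N_L<m$ is at most $2^{m-r}<0.01$. ∎

For $\ell<L$, consider the first $\min\{m,N_\ell\}$ informative samples from $A_\ell$. Let $Y_\ell$ be the number of them that come from $A_{\ell+1}$.

**Claim 13.** $\mathbb E[Y_\ell]\le0.51m$.

*Proof.* We generate the informative samples from $A_\ell$ as follows. Draw independent uniform strings $\xi_1,\xi_2,\dots$ of length $r2^L$ in advance. If the $t$-th such sample is supplied by a player of level $j\ge\ell$, let its point be the unique $x_t\in C_{v_j}$ with $x_t^{[j]}=\xi_t^{[j]}$. This gives the correct distribution. Moreover, $z(x_t)=z_t:=z(\xi_t)$ regardless of $j$.

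Condition on the following data, denoted by $\mathcal H$:

- the sets $A_0,\dots,A_\ell$ and the polynomials $P_1,\dots,P_\ell$;
- the algorithm's coins, and the coins of bias $8\epsilon$ that decide which queries to $A_0$ are informative;
- the streams of informative labeled samples of all players outside $A_\ell$;
- the vectors $z_1,\dots,z_m$.

In the modified experiment, a player of level $j<\ell$ uses only $v_j$ and $\kappa_j$, which are determined by $P_1,\dots,P_\ell$. Hence the conditioning does not change the joint law of $P_{\ell+1},\dots,P_L$, $\kappa_L$ and the blocks $y_a(\xi_t)$. These remain independent of $A_{\ell+1},\dots,A_L$, and $A_{\ell+1}$ remains a uniform half of $A_\ell$.

The vectors $z_1,\dots,z_m$ are linearly dependent modulo $2$ with probability at most $\sum_{t\le m}2^{t-1-r}<0.01$. This case contributes at most $0.01m$ to $\mathbb E[Y_\ell]$. Assume from now on that they are linearly independent.

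Given $\mathcal H$, the $t$-th informative sample from $A_\ell$ is determined by
$$o_t=\big(y_L(x_t),\dots,y_{\ell+1}(x_t),\text{reported label}\big)\in\Sigma:=\mathbb F_L\times\dots\times\mathbb F_{\ell+1}\times\{0,1\}.$$
The player $i_t\in A_\ell$ who supplies it is a function of $\mathcal H$ and $o_1,\dots,o_{t-1}$. If the algorithm stops before receiving $m$ such samples, complete the sequence with informative samples from $i_t=\min A_\ell$. This can only increase $Y_\ell$.

We show that $(o_1,\dots,o_m)$ is uniform on $\Sigma^m$ for every fixed choice of $A_{\ell+1},\dots,A_L$. Fix these sets and a value $\omega\in\Sigma^m$. For each $t\le m$, they prescribe a point $\bar x_t\in C_{v_\ell}$, a label $b_t$, a player $i_t$ and that player's level $j_t\ge\ell$. By induction on $t$, the observations equal $\omega$ exactly when the following equations hold for every $t\le m$:
$$\begin{aligned}
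y_a(\xi_t)&=y_a(\bar x_t)&&\text{for }j_t<a\le L,\\
P_a(\bar x_t^{[a]})&=y_a(\bar x_t)&&\text{for }\ell<a\le j_t,\\
\langle\kappa_{j_t},z_t\rangle&=b_t.
\end{aligned}$$

For each $a>\ell$, the $m+1$ field elements $0,\bar x_1^{[a]},\dots,\bar x_m^{[a]}$ are distinct, because their first $r$ bits are $0,z_1,\dots,z_m$. A uniform polynomial of degree at most $m$ takes independent uniform values at these elements. Consequently, the left-hand sides in the first two lines and the keys $\kappa_\ell,\dots,\kappa_L$ are jointly independent and uniform.

The first two lines contain exactly one equation over $\mathbb F_a$ for each pair $(t,a)$ with $\ell<a\le L$. The third line consists of $m$ linearly independent binary equations in the keys. All the equations therefore hold with probability
$$2^{-m}\prod_{a=\ell+1}^L|\mathbb F_a|^{-m}=|\Sigma|^{-m}.$$

It follows that, given $\mathcal H$, the observations are independent of $A_{\ell+1}$, and so are $i_1,\dots,i_m$. Each $i_t$ lies in $A_{\ell+1}$ with probability $1/2$. Thus $\mathbb E[Y_\ell]\le m/2+0.01m$. ∎

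We now combine the claims. For $\ell<L$, the number of informative samples from level exactly $\ell$ is
$$N_\ell-N_{\ell+1}\ge\min\{m,N_\ell\}-Y_\ell.$$
Since $N_\ell\ge N_L$, Claims 12 and 13 show that its expectation is at least $0.87m-0.51m=0.36m$. Also, $\mathbb E[N_L]\ge0.87m$. Summing over the levels gives $\mathbb E[N_0]\ge0.36m(L+1)$, which contradicts (5).

The expected number of samples therefore exceeds
$$\frac B{10}=\frac{m(L+1)}{320\epsilon}=\Omega\left(\frac{d\ln(2k)}{\epsilon}\right).$$

### C.2 The term $k\ln(2s/\delta)$

We take the $s$-player instance of Blum et al. [2] and hide each of its players in a group of otherwise trivial players. Let $q=\lfloor k/s\rfloor$, so that $qs\ge k/2$. Fix disjoint groups $G_1,\dots,G_s$ of $q$ players each.

- *Instance space.* Let $\mathcal X=\{1,\dots,s,\perp\}$.
- *Class and target.* The class consists of all binary functions that vanish at $\perp$. It has VC dimension $s\le d$. The target is uniform in this class.
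- *Distributions.* Each group is independently *active* with probability $1/2$. In an active group $G_j$, one uniformly chosen member puts mass $2\epsilon$ on $j$ and the rest on $\perp$. All other players put all their mass on $\perp$.

Consider a personalized $(\epsilon,\delta)$-learning algorithm. Let $n_i$ be the number of samples it takes from player $i$. Put $N=\sum_in_i$ and $M=\mathbb E[N]$, which we may assume is finite.

Condition on the algorithm's coins and its complete transcript. Both the prior and the likelihood of the transcript factor over the groups, where we count $f^*(j)$ as part of group $j$. The groups therefore remain independent.

Let $U$ be the set of points $j\in\{1,\dots,s\}$ that never appear in the transcript. For $j\in U$, put
$$a_j=\frac1q\sum_{i\in G_j}(1-2\epsilon)^{n_i}\le1.$$
By Bayes' rule, $G_j$ is active with conditional probability $a_j/(1+a_j)\ge a_j/2$. The label $f^*(j)$ is still uniform, and is independent of whether the group is active and of its chosen member. So some member of $G_j$ has error at least $2\epsilon$ with conditional probability at least $a_j/4$. By independence,
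$$\Pr[\text{failure}\mid\text{coins, transcript}]\ge1-\exp\Big(-\frac14\sum_{j\in U}a_j\Big).\tag{6}$$

With probability at least $1/2$, at least half of the groups are inactive, in which case $|U|\ge s/2$. With probability at least $3/4$, we have $N\le4M$. Hence $|U|\ge s/2$ and $N\le4M$ hold together with probability at least $1/4$. In that case $q|U|\ge k/4$. Convexity and the inequality $1-2\epsilon\ge e^{-4\epsilon}$ then give
$$\sum_{j\in U}a_j\ge|U|(1-2\epsilon)^{N/(q|U|)}\ge\frac s2e^{-64\epsilon M/k}.$$

Averaging (6), we obtain
$$\delta\ge\frac14\left(1-\exp\left(-\frac s8e^{-64\epsilon M/k}\right)\right).$$
For $\delta\le0.01$ we have $-\ln(1-4\delta)\le5\delta$. Therefore
$$M\ge\frac{k}{64\epsilon}\ln\frac{s}{40\delta}=\Omega\left(\frac{k\ln(2s/\delta)}{\epsilon}\right),$$
where the last step uses $s/\delta\ge100$. This completes the proof of Theorem 8. ∎
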